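# A sharp square-root law for transmission through sparse media of pairwise uncorrelated Cauchy point scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic 2D slab with $M$ propagating modes and $N=cM$ layers, $c\ge1$, each holding one lossless point scatterer. We neglect evanescent coupling and stay away from mode cutoffs. The isotropic model of Jin, Nadakuditi and Michielssen, motivated by sparsity and two-layer statistics, predicts a mean transmission of order $1/c$. We determine how much such information implies when the scatterer strengths are independent and Cauchy distributed. For pairwise uncorrelated positions, the mean transmission is $O(c^{-1/2})$, and the expected fraction of transmission coefficients above $\cosh^{-2}X$ is $O(\sqrt{X/c})$ for $1\le X\le c$. A random sparse lattice attains both bounds up to constants, uniformly in $M$ and $N$, and its deep-medium distribution is not the DMPK distribution. For a transcendental period-to-wavelength ratio and sufficiently thick layers, the bounds are also attained by positions that are exactly pairwise independent and uniform in their layers. In that setting, nearly perfect transmission persists for $M\le N=o(M^3)$, whatever the distribution of the strengths. For Cauchy strengths the exponent 3 is optimal.

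## 1. Introduction

A thick layer of paint reflects most of the light that falls on it. Dorokhov [1] and Mello, Pereyra and Kumar [2] (DMPK) predicted that a few wavefronts nevertheless cross such a lossless medium almost perfectly. Their theory gives a universal bimodal distribution of transmission coefficients, whose mean obeys Ohm's law [3]. Wavefront-shaping experiments support this picture [4].

Jin, Nadakuditi and Michielssen [5] studied a slab with one randomly placed point scatterer per layer. They observed that the singular vectors of two different layers are nearly unbiased, and conjectured that these vectors may be replaced by isotropic ones. Free probability then gives a distribution with mean $1/(1+cB_2)$, where $c$ is the number of layers per mode and $B_2$ is the mean squared scattering strength. They also proposed sparsity of the layers as a condition for the DMPK distribution to emerge at large $c$.

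Field-theoretic calculations recover the bimodal law in diffusive media of general shape [6, 7], although isotropy fails in thin slabs [7]. Bachmann, Butz and De Roeck [8] rigorously obtained DMPK-type ensembles from a scaling limit of the Anderson model. These treatments assume far more about the disorder than its two-layer statistics.

In this paper, we ask what sparsity and two-layer statistics actually guarantee. For Cauchy-distributed strengths the answer is a mean transmission of order at most $c^{-1/2}$, and this cannot be improved. The extremal medium is a sparse lattice, for which we determine the distribution function up to constant factors. If the layers are thick enough and the period-to-wavelength ratio is transcendental, the lattice can be disguised so that *any two layers have exactly the joint law they have in* [5]. It then violates Ohm's law for every distribution of strengths. We do not contradict [5] for mutually independent positions. We show that any justification of its predictions must involve more than two layers at a time.

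The lower bounds come from pairs of modes that nearly cancel at every lattice site, as in the Borrmann effect of X-ray optics [9]. Weakly scattered waves are known to cause anomalous transport in disordered chains [10–12]. There they occur at special energies, and power laws appear after integration over energy. Here the frequency is fixed, and the number of such pairs is proportional to $M$. Related work treats selective transparency in correlated waveguides [13] and dilute crystals of identical scatterers [14]. We know of no earlier proof of the many-mode law below, or of its extremality.

Section 2 gives the setup and results, and Section 3 two averaging inequalities. We prove the lower bounds in Section 4 and the upper bounds in Section 5. Section 6 constructs the pairwise independent medium and draws consequences. Three derivations are in the appendices.

## 2. Setup

The slab has period $D$ in $x$, and the wavelength is $\lambda=2\pi/k$. Put $\Delta=D/\lambda$, $n_0=\lfloor\Delta\rfloor$ and $M=2n_0+1$. Throughout, we assume
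$$n_0\ge8,\qquad \Delta-n_0\ge\tfrac14,\qquad c=N/M\ge1 .$$
The forward modes have wave vectors $\mathbf k_n=(2\pi n/D,k_n)$, where $k_n=k\sqrt{1-n^2/\Delta^2}$ and $|n|\le n_0$. The backward modes have wave vectors $-\mathbf k_n$. An index $\alpha$ runs over all $2M$ modes.

Both modes $\pm\mathbf k_n$ carry the weight $w_n=k_n^{-1}/\sum_mk_m^{-1}$. Comparison with an integral gives $M\le\sum k/k_n\le\pi\Delta+4\sqrt\Delta\le8M$. Thus
$$k_n\ge\frac{\pi}{\sqrt{D\lambda}},\qquad w_n\ge\frac1{8M},\qquad w_n\le\frac2M\ \text{ if }|n|\le\frac{3n_0}4. \tag{1}$$

The scatterers sit at $\rho_1,\dots,\rho_N$, in order of depth. Scatterer $j$ maps incoming to outgoing power-normalized amplitudes by
$$I-(1-\zeta_j)u_ju_j^H,\qquad u_{j,\alpha}=\sqrt{w_\alpha/2}\;e^{-i\mathbf k_\alpha\cdot\rho_j},\qquad|\zeta_j|=1. \tag{2}$$
The phase $\zeta_j$ encodes the refractive index, and $|1-\zeta_j|/2$ is the scattering strength of [5]. As there, the layers are cascaded through the propagating modes only.

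The $\zeta_j$ are i.i.d. and independent of the positions. They have a *Lloyd law* if their angular density is $(1-|\zeta_0|^2)/(2\pi|\zeta-\zeta_0|^2)$ for some $|\zeta_0|<1$. Equivalently, the coupling constants are Cauchy distributed [15]. In that case $\mathbb E\zeta_j=\zeta_0$, and $B_2=(1-\operatorname{Re}\zeta_0)/2$ can be any number in $(0,1)$. Unless stated otherwise, $C$ denotes a constant depending only on the law of $\zeta_j$.

### 2.1. Placements

We call the positions *pairwise uncorrelated* if, for all $\alpha\ne\alpha'$ and every interval $\mathcal I$ of indices,
$$\mathbb E\Big|\sum_{j\in\mathcal I}e^{i(\mathbf k_\alpha-\mathbf k_{\alpha'})\cdot\rho_j}\Big|^2\le2|\mathcal I|. \tag{3}$$
Two kinds of placement satisfy this condition.

*Pairwise independent layered placements.* Here $\rho_j$ is uniform on $[0,D)\times[(j-1)\ell,j\ell)$, with $\ell\ge\sqrt{D\lambda}$, and the $\rho_j$ are pairwise independent. The model of [5] is the mutually independent case. The sum in (3) has variance at most $|\mathcal I|$. Its mean vanishes unless $\mathbf k_\alpha-\mathbf k_{\alpha'}=(0,\pm2k_n)$, and then has modulus at most $1/(k_n\ell)\le1$.

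*The random lattice.* Here $\rho_j=j(\omega,\ell)$, with $\omega$ and $\ell$ independent and uniform on $[0,D)$ and $[\ell_0,2\ell_0]$, where $\ell_0\ge\sqrt{D\lambda}$. By (1), the angle $(\mathbf k_\alpha-\mathbf k_{\alpha'})\cdot(\omega,\ell)$ has at most twice the uniform density modulo $2\pi$. This gives (3).

### 2.2. The transmission coefficient distribution

Let $\sigma_1\ge\dots\ge\sigma_M$ be the singular values of the transmission matrix $S_{21}$. Write
$$\tau_i=\sigma_i^2=\cosh^{-2}x_i\quad(x_i\ge0),\qquad\mathcal N(X)=\#\{i:x_i\le X\},\qquad\mathbb E[\tau]=\frac1M\,\mathbb E\sum_i\tau_i .$$
The mean predicted in [5] and the DMPK density are
$$\mathbb E[\tau]=\frac1{1+cB_2},\qquad f_{\sf DMPK}(\tau)=\frac{\mathbb E[\tau]}{2\tau\sqrt{1-\tau}}. \tag{4}$$
Together they would make $\mathbb E\mathcal N(X)/M$ of order $X/c$.

**Theorem 1.** *For a Lloyd law and any pairwise uncorrelated positions,*
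$$\mathbb E[\tau]\le\frac C{\sqrt c},\qquad\frac{\mathbb E\mathcal N(X)}M\le C\sqrt{\frac Xc}\quad(X\ge1). \tag{5}$$

**Theorem 2.** *For a Lloyd law and the random lattice with any $\ell_0\ge\sqrt{D\lambda}$,*
$$\mathbb E[\tau]\ge\frac1{C\sqrt c},\qquad\frac{\mathbb E\mathcal N(X)}M\ge\frac1C\sqrt{\frac Xc}\quad(1\le X\le c). \tag{6}$$

**Theorem 3.** *Let $\Delta$ be transcendental, let the $\zeta_j$ have any law, and let $0<\varepsilon<1$.*

*(a) There is a constant $C$, depending only on the law and on $\varepsilon$, with the following property. If $M\le N\le M^3/C$ and $\ell_0$ is sufficiently large, then with probability at least $1-\varepsilon$ the random lattice has at least $C^{-1}\sqrt{M^3/N}$ transmission coefficients greater than $1-\varepsilon$.*

*(b) For all sufficiently large $\ell$, some pairwise independent layered placement satisfies the conclusion of (a) in the same range of $N$. For a Lloyd law and any $N\ge M$, such a placement also satisfies (6).*

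In Theorem 3, "sufficiently large" depends on all the other parameters, and we do not quantify it.

## 3. Background: averaging over a Lloyd law

We use standard facts about singular values [19]. At most $\|Z\|_{\rm HS}^2/s^2$ singular values of $Z$ exceed $s$. The number of singular values of $Z+Z'$ above $s+s'$ is at most the sum of the corresponding numbers for $Z$ and $Z'$. The sum of the $m$ largest squared singular values is convex in $Z$, and dominates the sum of the squared moduli of any $m$ eigenvalues.

### 3.1. A lower bound

If $|\zeta_j|<1$, then (2) describes an absorbing scatterer. Hence $S_{21}$ is a rational function of $(\zeta_j)$, holomorphic and contractive in the open polydisc. The function $\sum_{i\le m}\log\sigma_i=\log\|\wedge^mS_{21}\|$ is plurisubharmonic, and the Lloyd law is harmonic measure seen from $\zeta_0$. For fixed positions, therefore,
$$\mathbb E\sum_{i\le m}\log\sigma_i(S_{21})\ge\sum_{i\le m}\log\sigma_i(S^0_{21}), \tag{7}$$
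where $S^0$ is the scattering matrix with every $\zeta_j$ replaced by $\zeta_0$. This is a form of Lloyd's observation [15].

### 3.2. An upper bound

Following Büttiker [16], we give each scatterer an extra port, called a probe, by replacing (2) with the unitary matrix
$$\begin{pmatrix}I-(1-\zeta_0)u_ju_j^H&\sqrt{1-|\zeta_0|^2}\,u_j\\ \sqrt{1-|\zeta_0|^2}\,u_j^H&-\bar\zeta_0\end{pmatrix}.$$
Closing the probe with a reflection coefficient $z$ gives (2) with $\zeta_j=(\zeta_0+z)/(1+\bar\zeta_0z)$. This has the Lloyd law when $z$ is uniform on the unit circle.

Label each outgoing wave by the incoming wave of which it is the time reverse. The displayed matrix is then symmetric. So is the unitary scattering matrix $\mathcal S$, of order $2M+N$, of the slab with all probes open.

For a real diagonal matrix $h$, define
$$\mathcal F(\mathcal S,h)=\log\det\frac{e^{-2h}+\mathcal Se^{-2h}\mathcal S^H}2+2\operatorname{tr}h=\log\frac{\det\big(\mathcal S_{ab}\cosh(h_a-h_b)\big)}{\det\mathcal S}. \tag{8}$$
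Give the left ports position $0$, probe $j$ position $j$, and the right ports position $N$. Let $h$ be $\xi=X/N$ times the position.

With all probes closed, the polar decomposition of the scattering matrix turns (8) into $\sum_i\log(1+\tau_i\sinh^2X)$, the generating function used by Nazarov [6]. Appendix A shows that closing a probe with uniform $z$ does not increase the mean of $\mathcal F$. Closing the probes one at a time gives
$$\mathbb E\sum_i\log(1+\tau_i\sinh^2X)\le\mathbb E\,\mathcal F(\mathcal S,h). \tag{9}$$

## 4. A lattice model with dark pairs of modes

### 4.1. Bloch waves

In the random lattice, refer the amplitudes at each scatterer to its own position. Propagation to a neighboring scatterer, in either direction, is then multiplication by $P=\operatorname{diag}(p_n)$, where $p_n=e^{i\mathbf k_n\cdot(\omega,\ell)}$. Put $v=(\sqrt{w_n})_n$ and $g=(1-\mathbb E\zeta_j)/2$. We may assume $g\ne0$, since otherwise nothing scatters.

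By the rank-one determinant formula, $\mu$ is an eigenvalue of $A=P(I-gvv^T)$ whenever
$$\sum_nw_n\frac{\mu+p_n}{\mu-p_n}=1-\frac2g. \tag{10}$$
We also need the corresponding equation with backward modes,
$$\sum_nw_n\Big(\frac{\mu+p_n}{\mu-p_n}-\frac{\mu+\bar p_n}{\mu-\bar p_n}\Big)=2-\frac2g. \tag{11}$$
For a nonzero root of (11), set
$$f_n^+=\frac{\sqrt{w_n}\,p_n}{p_n-\mu},\qquad f_n^-=\frac{\sqrt{w_n}\,\mu}{\mu-\bar p_n}.$$
Then $gv^T(f^++f^-)=1$ and $\mu^{\pm1}f^\pm=P(f^\pm-v)$. Thus the incoming amplitudes $\mu^j(f^+,f^-)$ at site $j$ solve the equations of the lattice with every $\zeta_j$ replaced by its mean. Reading off the wave leaving site $N$ gives
$$S^0_{21}f^+=\mu^N\big(P^{-1}f^+-\mu^{-1}S^0_{22}f^-\big). \tag{12}$$

### 4.2. Dark pairs

A *candidate* is a pair of forward modes $(a,b)$ with $1\le a\le n_0/8$ and $3n_0/8\le b\le n_0/2$. The number of candidates is of order $M^2$. A candidate is *close* if $0<|p_a-p_b|<\eta$. Since $p_b/p_a$ is uniform, this has probability of order $\eta$ for $\eta\le1$.

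The *other poles* are the forward poles $p_n$ with $n\ne a,b$ and all the backward poles $\bar p_n$. Write $w_p$ for the weight of such a pole $p$. A close candidate is *dark*, with parameter $K\ge1$, if the other poles satisfy
$$\Big|\sum_{\rm forward}w_p\frac{p_a+p}{p_a-p}\Big|\le K,\qquad\Big|\sum_{\rm backward}w_p\frac{p_a+p}{p_a-p}\Big|\le K,\qquad\sum_p\frac{w_p}{|p_a-p|^2}\le K^2M. \tag{13}$$
Appendix B shows that, for an absolute constant $C_0$,
$$\mathbb P(\text{close but not dark})\le\frac{C_0}K\,\mathbb P(\text{close}). \tag{14}$$

**Lemma 4.** *Suppose $M\eta$ is small enough in terms of $K$ and $g$. Then dark pairs are disjoint, and each gives a root of (10) and a root of (11) with*
$$\big|\log|\mu|\big|\le C_{K,g}M\eta^2 .$$
*Different pairs give different roots. For the root of (11), a multiple of $(f^+,f^-)$ equals $d+e$, where $d$ is a unit vector supported on the forward modes $a,b$ and $\|e\|\le24KM\eta$.*

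*Proof.* By (1) and (13), all other poles are at distance at least $1/(3KM)$ from $p_a$. In the disc $|\mu-p_a|\le1/(6KM)$ we therefore have $|\mu-p|\ge|p_a-p|/2$, and
$$\Big|\frac{\mu+p}{\mu-p}-\frac{p_a+p}{p_a-p}\Big|\le\frac{4|\mu-p_a|}{|p_a-p|^2}.$$
In that disc, either equation takes the form
$$w_a\frac{\mu+p_a}{\mu-p_a}+w_b\frac{\mu+p_b}{\mu-p_b}=R(\mu),$$
with $R$ holomorphic and $|R|\le K'=K'(K,g)$. Equivalently,
$$\mu-\mu_0=\frac{(\mu-p_a)(\mu-p_b)(R(\mu)+w_a+w_b)}{2\mu(w_a+w_b)},\qquad\mu_0=\frac{w_ap_b+w_bp_a}{w_a+w_b}.$$

Put $s=|p_a-p_b|$. Then $0\le1-|\mu_0|^2\le s^2/4$, and by (1) the point $\mu_0$ is at least $s/17$ from both $p_a$ and $p_b$. Consider the circle about $\mu_0$ of radius $17(K'+1)Ms^2$, which is at most $s/20$ when $M\eta$ is small. On it, the right-hand side has modulus at most $16(K'+1)Ms^2$. Rouché's theorem gives a root inside. This root is not a pole, and it has the stated modulus.

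The root lies within $2\eta$ of both $p_a$ and $p_b$. Any other dark pair contains a pole at distance at least $1/(3KM)>4\eta$ from $p_a$. So the pairs are disjoint and their roots are distinct.

Finally, $|f_a^+|\ge1/(6\sqrt M\eta)$. By (13), the components other than $f_a^+$ and $f_b^+$ have total norm at most $4K\sqrt M$. ∎

### 4.3. Proof of Theorem 2

Take $K=\max(1,2C_0)$ and $\eta=\varepsilon_0\sqrt{X/(MN)}$, with $\varepsilon_0$ a small constant. Then $M\eta\le\varepsilon_0$. By (14), the number $m$ of dark pairs satisfies
$$\mathbb Em\ge C^{-1}M\sqrt{X/c}.$$
For small $\varepsilon_0$, the corresponding roots of (11) satisfy $|\mu|^N\ge e^{-X/10}$.

Normalize the Bloch vectors as in Lemma 4 and collect (12) in the form
$$S_{21}^0(V+Z_1)=(P^{-1}V+Z_2)\,\boldsymbol\mu^N .$$
Here $\boldsymbol\mu$ is the diagonal matrix of roots. The matrix $V$ has the vectors $d$ as columns, so it is an isometry. With $\delta=24K\varepsilon_0$, we have $\|Z_1\|_{\rm HS}^2\le m\delta^2$ and $\|Z_2\|_{\rm HS}^2\le9m\delta^2$.

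Hence, on a subspace of codimension at most $6250\,\delta^2m\le m/2$,
$$\|Z_1y\|\le\tfrac1{25}\|y\|,\qquad\|Z_2\boldsymbol\mu^Ny\|\le\tfrac1{25}\|\boldsymbol\mu^Ny\| .$$
So $S^0_{21}$ has at least $m/2$ singular values no smaller than $\frac{24}{26}e^{-X/10}\ge e^{-X/5}$.

All terms in (7) are nonpositive. By Markov's inequality, the expected number of singular values of $S_{21}$ that are at least $e^{-2X/5}$ is therefore at least $\mathbb Em/4$. Since $e^{-2X/5}>1/\cosh X$ for $X\ge1$, this proves the second bound in (6). The first follows by taking $X=1$. ∎

### 4.4. Arbitrary refractive index distributions: proof of Theorem 3(a)

For transcendental $\Delta$, the numbers $\Delta^2-n^2$, $n\ge1$, are multiplicatively independent modulo squares in $\mathbb Q(\Delta)$. Hence $k_0,\dots,k_{n_0}$ are linearly independent over $\mathbb Q$. By Weyl's equidistribution theorem, as $\ell_0\to\infty$ the phases converge in law to
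$$p_n=e^{i(\psi_{|n|}+n\vartheta)}, \tag{15}$$
with $\psi_0,\dots,\psi_{n_0},\vartheta$ independent and uniform. This law is invariant under $P\mapsto e^{i\phi}P$.

The determinant of the cascade equations is a nonzero polynomial in $e^{i\phi}$, so it is almost surely nonzero. Consequently the $\tau_i$ converge in law as well. We work with (15). The bound (14) remains valid, because "close but not dark" is an open condition on $P$.

Let $S_{21}(z)$ be the transmission matrix with forward propagation $P$ and backward propagation $zP$. Replacing $P$ by $e^{i\phi}P$ in both directions gives $e^{i(N-1)\phi}S_{21}(e^{2i\phi})$. We may therefore take $z$ independent and uniform on the circle without changing the law of the $\tau_i$.

The function $S_{21}(z)$ is holomorphic and contractive for $|z|<1$. At $z=0$ only forward scattering remains, so $PS_{21}(0)$ is the ordered product of the factors $P(I-\frac{1-\zeta_j}2vv^T)$. Averaging over $z$ and then over the $\zeta_j$ gives
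$$P\,\mathbb E[S_{21}(z)\mid P]=A^N .$$

Take $K=\max(1,16C_0/\varepsilon)$ and $\eta=\varepsilon_0/\sqrt{MN}$. For small $\varepsilon_0$, the $m$ dark pairs give $m$ eigenvalues of $A$ with $|\mu|^{2N}\ge1-\varepsilon^2/8$. Thus
$$\mathbb E\Big[\sum_{i\le m}(1-\tau_i)\,\Big|\,P\Big]\le\frac{m\varepsilon^2}8 .$$
Except with probability $\varepsilon/4$, at least $m/2$ coefficients therefore exceed $1-\varepsilon$.

Let $Z$ be the number of close candidates. Its mean is of order $\varepsilon_0\sqrt{M^3/N}$. Under (15) it is a sum of pairwise independent indicators, so
$$\mathbb P\big(Z<\tfrac34\mathbb EZ\big)\le16/\mathbb EZ\le\varepsilon/4$$
when $N\le M^3/C$. By (14), $\mathbb P(Z-m>\frac14\mathbb EZ)\le\varepsilon/4$.

So, with probability at least $1-3\varepsilon/4$, at least $\mathbb EZ/4$ coefficients exceed $1-\varepsilon$. This is an open condition on the $\tau_i$, so it has probability at least $1-\varepsilon$ for large finite $\ell_0$. ∎

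## 5. Analytically bounding the transmission coefficient distribution

We now prove Theorem 1. We first bound $\mathcal F$ by the power that travels a given distance without leaving through a probe. We then use (3) to show that this power decays.

### 5.1. Reduction to the surviving power

Let $E_m$ project onto the ports with position greater than $m$. Let $Q_m$ project onto $\operatorname{ran}E_m\cap\mathcal S\operatorname{ran}E_m$. Both families decrease from $I$ at $m=-1$ to $0$ at $m=N$. We have $h=\xi\sum_{m=0}^{N-1}E_m$, and we put $\tilde h=\xi\sum_{m=0}^{N-1}Q_m$.

Since $\mathcal S$ is symmetric and unitary, $f\mapsto\mathcal S\bar f$ is an antiunitary involution. It exchanges $\operatorname{ran}E_m$ with $\mathcal S\operatorname{ran}E_m$, and so commutes with $Q_m$. Consequently
$$\operatorname{tr}(e^{2\tilde h}\mathcal Se^{-2h}\mathcal S^H)=\operatorname{tr}(e^{2\tilde h}e^{-2h}).$$
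Apply $\log\det Y\le\operatorname{tr}(Y-I)$ to $Y=\frac12e^{\tilde h}(e^{-2h}+\mathcal Se^{-2h}\mathcal S^H)e^{\tilde h}$. With $\varphi(y)=e^{-y}-1+y$, this gives
$$\mathcal F\le\operatorname{tr}\big(e^{2\tilde h}e^{-2h}-I+2h-2\tilde h\big)=\sum_{i,j=0}^N\pi_{ij}\,\varphi(2\xi(j-i)),$$
where $\pi_{ij}=\operatorname{tr}[(Q_{i-1}-Q_i)(E_{j-1}-E_j)]\ge0$. Since $Q_m\le E_m$, we have $\pi_{ij}=0$ for $j<i$.

For $0\le m\le m'<N$, define
$$T(m,m')=\operatorname{tr}[(E_m-Q_m)E_{m'}]=\sum_{i\le m,\ j>m'}\pi_{ij}.$$
For an integer $r\ge0$,
$$\varphi(2\xi r)=4\xi^2\int_0^r(r-s)e^{-2\xi s}\,ds\le4\xi^2\sum_{s=0}^{r-1}(r-s)e^{-2\xi s}.$$
It follows that
$$\mathcal F\le4\xi^2\sum_{0\le m\le m'<N}e^{-2\xi(m'-m)}\,T(m,m'). \tag{16}$$

The range $O_m$ of $E_m-Q_m$ equals $E_m\mathcal S\operatorname{ran}(I-E_m)$. It consists of the outputs beyond scatterer $m$ that are produced by inputs at positions at most $m$. These outputs are determined by $M$ forward amplitudes, so $\dim O_m\le M$.

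Choose such an excitation linearly in $f\in O_m$. Let $\mathbf a(j)\in\mathbb C^{2M}$ be its amplitudes between scatterers $j$ and $j+1$. The probes beyond $m$ receive no input, so those scatterers act as absorbers with $\zeta_j=\zeta_0$. Conservation of power gives, for $m\le m'<N$,
$$\|E_{m'}f\|^2=\|\mathbf a^+(m')\|^2-\|\mathbf a^-(m')\|^2\le\|\mathbf a(m')\|^2. \tag{17}$$

### 5.2. Absorption in a window

**Lemma 5.** *Assume (3), and consider $\Lambda\ge M$ consecutive scatterers with $\zeta_j=\zeta_0$. The solutions on this window have a subspace, of expected codimension at most $CM^2/\Lambda$, on which the absorbed power is at least $\frac M{C\Lambda}\|\mathbf a\|^2$. Here $\mathbf a$ is the amplitude vector at the left end of the window.*

*Proof.* Number the scatterers $1,\dots,\Lambda$ and put $t=\Lambda/M\ge1$. Let $J$ be $+1$ on forward modes and $-1$ on backward modes. By (2), there are source amplitudes $q_j$ with
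$$\mathbf a(j)=\mathbf a(j-1)+Ju_jq_j,\qquad u_j^H\mathbf a(j-1)=-\tfrac12Y_0q_j,\qquad Y_0=\frac{1+\zeta_0}{1-\zeta_0}.$$
The absorbed power is $\operatorname{Re}Y_0\,\|q\|^2$, and $\operatorname{Re}Y_0>0$.

Grazing modes have large weights, so we follow them over shorter intervals. For each mode $\alpha$, cut the window into intervals $\mathcal I$ with
$$t/16\le w_\alpha|\mathcal I|/2\le t .$$
This is possible because $w_\alpha\Lambda/2\ge t/16$ and $w_\alpha/2\le t/2$. Call each pair $\chi=(\alpha,\mathcal I)$ a channel, and set
$$y_{j,\chi}=u_{j,\alpha}1_{j\in\mathcal I},\qquad\mathbf b_\chi=\mathbf a_\alpha(\min\mathcal I-1).$$
Then $\|\mathbf a(0)\|\le\|\mathbf b\|$. Solving the recursion within each interval gives
$$y_j^H\mathbf b=-\tfrac12Y_0q_j-(G^+q)_j+(G^-q)_j,\qquad G^\pm_{jl}=1_{j>l}\,(y_j^\pm)^Hy_l^\pm, \tag{18}$$
where $y_j^\pm$ are the forward and backward parts of $y_j$.

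Put $\Omega_j=\operatorname{diag}(|y_{j,\chi}|^2)$ and $F_l=\sum_{j>l}(y_jy_j^H-\Omega_j)$. Then $\operatorname{tr}\Omega_j=1$ and $\frac t{16}I\le\sum_j\Omega_j\le tI$. Each nonzero entry of $F_l$ is a multiple of a sum of the form (3), so
$$\mathbb E|(F_l)_{\chi\chi'}|^2\le2\sum_j(\Omega_j)_{\chi\chi}(\Omega_j)_{\chi'\chi'}.$$
Summing these bounds yields
$$\mathbb E\|F_0\|_{\rm HS}^2\le2\Lambda,\qquad\mathbb E\sum_l\|F_l\Omega_l^{1/2}\|_{\rm HS}^2\le2t\Lambda. \tag{19}$$

The first bound shows that $\sum_j|y_j^H\mathbf b|^2\ge\frac t{32}\|\mathbf b\|^2$ on a subspace of expected codimension at most $C\Lambda/t^2$. In Appendix C we prove that
$$\mathbb E\,\#\{\text{singular values of }G^\pm\text{ above }Ct\}\le C\Lambda/t^2. \tag{20}$$
On the intersection of the three resulting subspaces of solutions, (18) gives $t\|\mathbf b\|^2\le Ct^2\|q\|^2$. Since $\Lambda/t^2=M^2/\Lambda$, the lemma follows. ∎

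### 5.3. Proof of Theorem 1

Combine Lemma 5 with (17) and take traces over $O_m$. For $m'+\Lambda<N$, we get
$$T(m,m')-T(m,m'+\Lambda)\ge\frac M{C_1\Lambda}\big(T(m,m')-\nu\big),\qquad\mathbb E\nu\le\frac{C_1M^2}\Lambda,$$
where $\nu$ is the codimension in the lemma and $C_1\ge1$ is a constant.

We iterate this inequality in the manner of Nash [17]. The function $\theta(s)=\mathbb ET(m,m+s)$ is nonincreasing and at most $M$. With $\Lambda=2^iM$,
$$\theta(s+\Lambda)-C_1M2^{-i}\le\Big(1-\frac{2^{-i}}{C_1}\Big)\big(\theta(s)-C_1M2^{-i}\big).$$
If $\theta(s)\le4C_1M2^{-i}$, then $\lceil2C_12^i\rceil$ further windows halve this bound. They use at most $C4^iM$ layers. Starting from $i=0$, we conclude that
$$\theta(s)\le CM\sqrt{M/(s+1)} .$$

Insert this into (16) and use (9). For $0<X\le N$,
$$\frac1M\,\mathbb E\sum_i\log(1+\tau_i\sinh^2X)\le C\xi^{3/2}N\sqrt M=\frac{CX^{3/2}}{\sqrt c}. \tag{21}$$
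Taking $X=1$ gives the bound on $\mathbb E[\tau]$.

For $1\le X\le c$, apply (21) at $2X$. Each $x_i\le X$ contributes at least $\log(1+4\sinh^2X)\ge X$, which gives the bound on $\mathcal N(X)$. For $X>c$ that bound is trivial. ∎

## 6. Properties of the transmission coefficient distribution

### 6.1. Pairwise independent placements that lead to the same distribution

We prove Theorem 3(b). Let $\psi,\psi'$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^{n_0+1}$, and let $\omega,\omega'$ be uniform modulo $D$, all independent. The points $(\omega'+j\omega,\ \psi'+j\psi)$ are uniform and pairwise independent.

Let $y$ be uniform on $[(j-1)\ell,j\ell)$. As $\ell\to\infty$, the vector $(k_ny)_{n\ge0}$ becomes uniform on the torus. We can therefore couple $y$ to a uniform point $\Psi$ of the torus so that the distance between $(k_ny)_{n\ge0}$ and $\Psi$ tends to zero in probability.

Draw the depth of scatterer $j$ from the conditional law of $y$ given $\Psi=\psi'+j\psi$, using independent randomness for different $j$. Take $\omega'+j\omega$ as its transverse coordinate. The positions are then exactly uniform in their layers and pairwise independent.

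As $\ell\to\infty$, the vectors $u_j$ converge in law to those of (15), apart from phases $\psi',\omega'$ that do not affect the $\tau_i$. So the $\tau_i$ have the same limiting law as for the lattice, and the conclusion of Section 4.4 carries over.

Section 4.3 counted singular values at or above a threshold strictly larger than $1/\cosh X$. Hence (6) also carries over, with a larger constant. By monotonicity, only the finitely many integers $X\le c$ need be considered. ∎

### 6.2. Non-universal aspects of the limiting distribution

In this subsection the $\zeta_j$ have a Lloyd law.

*The deep-medium shape.* For the random lattice, let $f_c$ be any weak limit of the mean distribution of the $\tau_i$ as $M\to\infty$ and $N/M\to c$. By (6) and (21),
$$\int\log(1+\tau\sinh^2X)\,f_c(d\tau)\le CX^{3/2}\int\tau\,f_c(d\tau).$$
For the DMPK density (4), the ratio of these two integrals is
$$\int_0^\infty\log\Big(1+\frac{\sinh^2X}{\cosh^2x}\Big)dx=X^2 .$$
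Take $X$ large, and note that $\tau^{-1}\log(1+\tau\sinh^2X)$ is continuous on $[0,1]$. It follows that no limit point of $\tau f_c/\int\tau f_c$, as $c\to\infty$, equals the DMPK measure $d\tau/(2\sqrt{1-\tau})$. Adjusting the mean free path therefore cannot restore (4).

*The depth at which perfect transmission ends.* For all pairwise uncorrelated positions, Theorem 1 gives $\mathbb E\tau_1\le C\sqrt{M^3/N}$. So $\tau_1\to0$ in probability if $N/M^3\to\infty$. The media of Theorem 3 have $\tau_1\to1$ in probability if $M\le N=o(M^3)$. In DMPK theory the corresponding depth is of order $M^2$ layers [3].

*The Lyapunov spectrum.* Given the lattice, the transfer matrices in local amplitudes are i.i.d. with integrable log-norm. Their product has singular values $e^{\pm x_i}$, so the limits $\gamma_i=\lim_Nx_i/N$ exist by the Furstenberg–Kesten theorem. Apply (5) at $X=2\gamma N$ and (6) at $X=\gamma N$. Fatou's lemma and its reverse form give
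$$C^{-1}M^{3/2}\gamma^{1/2}\le\mathbb E\,\#\{i:\gamma_i\le\gamma\}\le CM^{3/2}\gamma^{1/2}\qquad(0<\gamma\le1/M).$$
In this averaged sense the spectrum is quadratic, with $\gamma_i$ of order $i^2/M^3$. The DMPK exponents are equally spaced.

We have proved the upper bounds only for Lloyd laws. Their extension to other nondegenerate laws remains open, as does the exact deep-medium density of the lattice.

## Appendix A. Derivation of Eq. (9)

Let $\mathcal S$ be symmetric and unitary, and let $e$ be the port to be closed. If $|\mathcal S_{ee}|=1$, the port decouples and there is nothing to prove. Otherwise, closing it with $|z|=1$ gives the symmetric unitary matrix
$$\mathcal S^z_{ab}=\mathcal S_{ab}+\frac{z\,\mathcal S_{ae}\mathcal S_{eb}}{1-z\mathcal S_{ee}}.$$

Adding a constant to $h$ does not change (8), so we assume $h_e=0$. Put
$$\Theta=\tanh h,\qquad\mathbb S=\begin{pmatrix}\mathcal S&0\\0&\bar{\mathcal S}\end{pmatrix},\qquad\mathbb T=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.$$
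Since $\mathcal S^{-1}=\bar{\mathcal S}$, the addition formula for $\cosh$ gives
$$e^{\mathcal F(\mathcal S,h)}=\det(\cosh h)^2\det(I-\mathbb S\mathbb T).$$

Let $\mathbb T_z$ be $\mathbb T$ with $\operatorname{diag}(z,\bar z)$ inserted on the two copies of port $e$. We evaluate $\det(I-\mathbb S\mathbb T_z)$ in two ways. Eliminating these two coordinates gives $|1-z\mathcal S_{ee}|^2$ times the corresponding determinant for $\mathcal S^z$. The rank-two perturbation formula gives
$$\det(I-\mathbb S\mathbb T)\,\det\big(I_2-\mathbb A\operatorname{diag}(z,\bar z)\big),$$
where $\mathbb A$ is the block of $(I-\mathbb S\mathbb T)^{-1}\mathbb S$ on these coordinates.

The matrix $\mathbb A$ is a contraction, because it results from terminating the other ports of a unitary matrix by a contraction. Swapping the two copies and conjugating leaves $\mathbb S$ and $\mathbb T$ unchanged. Hence $\mathbb A=\begin{pmatrix}a&b\\\bar b&\bar a\end{pmatrix}$ with $|a|\le1$, and
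$$\mathcal F(\mathcal S^z,h)-\mathcal F(\mathcal S,h)=\log\frac{|1-az|^2-|b|^2}{|1-z\mathcal S_{ee}|^2}\le\log\frac{|1-az|^2}{|1-z\mathcal S_{ee}|^2}.$$
By Jensen's formula, the last expression has mean zero over the unit circle.

## Appendix B. Derivation of Eq. (14)

Fix a candidate. Let $L$ be the affine function with $L(a)=k_a$ and $L(b)=k_b$, and let $L'$ be its slope. The angle $\vartheta=2\pi\omega/D+L'\ell$ is uniform modulo $2\pi$ and independent of $\ell$. We have
$$\frac{p_n}{p_a}=e^{i(n-a)\vartheta+i(k_n-L(n))\ell},\qquad\frac{\bar p_n}{p_a}=e^{-i(n+a)\vartheta-i(k_n+L(-n))\ell}.$$
Closeness depends only on $\vartheta$, so we condition on $\vartheta$. For each other pole, $p/p_a$ is then a unimodular constant times $e^{i\beta_p\ell}$. Put $\kappa_p=1+2\pi/(|\beta_p|\ell_0)$.

**The rates $\beta_p$.** On $[-\Delta,\Delta]$ we have $L\ge k(\sqrt3/2-1/\sqrt3)>k/4$. So $\kappa_p\le C$ for backward poles. The second derivative of $k_n$ with respect to $n$ is at most $-k/\Delta^2$. For forward poles, therefore,
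$$|\beta_{p_n}|\ge\frac k{2\Delta^2}|n-a||n-b|,\qquad\kappa_{p_n}\le1+\frac{C\sqrt M}{\min(|n-a|,|n-b|)}.$$
Here we used $b-a\ge n_0/4$ and $k\ell_0\ge2\pi\sqrt\Delta$.

It follows that $\sum\kappa_p^2\le CM$, and so $\sum\sqrt{w_p}\,\kappa_p\le C\sqrt M$. Also $\sum w_p\kappa_p\le C$: use $w_n\le2/M$ for $|n|\le3n_0/4$, and $\kappa_{p_n}\le C$ for the remaining $n$.

**The third condition in (13).** The phase of $p/p_a$ has at most $\kappa_p$ times the uniform density. The condition therefore fails with probability at most
$$\sum_p\mathbb E\min\Big(1,\frac{w_p}{K^2M|p_a-p|^2}\Big)\le C\sum_p\frac{\kappa_p\sqrt{w_p}}{K\sqrt M}\le\frac CK.$$

**The first two conditions.** We use Kolmogorov's weak-type argument. Split each sum according to the sign of $\beta_p$, and conjugate the part with $\beta_p<0$. Each part extends to a holomorphic function $F(\ell)$ with nonnegative real part in the upper half-plane. At $\ell_*=(1+i)\ell_0$,
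$$|F(\ell_*)|\le\sum_pw_p\coth(|\beta_p|\ell_0/2)\le\sum_pw_p\kappa_p\le C .$$

The bounded harmonic function $\operatorname{Re}[F/(F+K/2)]$ is nonnegative, and it is at least $1/2$ wherever $|F|\ge K/2$. The set of real $\ell$ with $|F|\ge K/2$ therefore has harmonic measure at most $C/K$, seen from $\ell_*$. On $[\ell_0,2\ell_0]$, harmonic measure has density at least $1/(2\pi\ell_0)$. So each condition fails with probability at most $C/K$, which proves (14).

## Appendix C. Derivation of Eq. (20)

Triangular truncation is unbounded in operator norm [18], and the usual estimates would cost a logarithm. We avoid this loss with a cubic trace identity, in the spirit of Cotlar's identity for the Hilbert transform.

Keep only the channels of one direction and write $G$ for $G^\pm$. The bounds (19) still hold, as do $\operatorname{tr}\Omega_j\le1$ and $\sum\Omega_j\le tI$.

Say that a random matrix *has size $s$* if, for an absolute constant $C$, the expected number of its singular values above $Cs$ is at most $C\Lambda/t^2$. This property is preserved by sums, and it passes from $Z'$ to $Z$ if $0\le Z\le Z'$. It holds if $\mathbb E\|Z\|_{\rm HS}^2\le Cs^2\Lambda/t^2$. For $Z\ge0$, it also holds if $\mathbb E\operatorname{tr}Z\le Cs\Lambda/t^2$. We must show that $G$ has size $t$.

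**Removing large eigenvalues.** Let $\Gamma=\sum y_jy_j^H$. Let $\Pi$ be its spectral projection onto $[0,2t]$, and put $\Pi'=I-\Pi$. Since $\Gamma\le tI+F_0$, Eq. (19) gives
$$\mathbb E\operatorname{tr}\Pi'\Gamma^2\le8\Lambda,\qquad\mathbb E\operatorname{tr}\Pi'\Gamma\le4\Lambda/t. \tag{22}$$
Put $z_j=\Pi y_j$ and $\tilde G_{jl}=1_{j>l}z_j^Hz_l$. Then $\|G-\tilde G\|_{\rm HS}^2\le\operatorname{tr}\Pi'\Gamma^2$, so $G-\tilde G$ has size $t$.

It remains to show that $\tilde G^H\tilde G$ has size $t^2$. With $\tilde F_l=\Pi F_l\Pi$, we have $\tilde G^H\tilde G=W_1+W_2$, where
$$q^HW_1q=\sum_j\Big\|\Omega_j^{1/2}\sum_{l<j}z_lq_l\Big\|^2,\qquad(W_2)_{ll'}=z_l^H\tilde F_{\max(l,l')}z_{l'} .$$

**The term $W_1$.** Define $W_3$ and $W_4$ like $W_1$, with $y_l$ and $\Pi'y_l$ respectively in place of $z_l$. Then $W_1\le2W_3+2W_4$. Since $\operatorname{tr}W_4\le t\operatorname{tr}\Pi'\Gamma$, the matrix $W_4$ has size $t^2$.

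For $0\le r<1$, form $Y_r$ from the matrix $(y_{l,\chi})_{\chi,l}$ as follows. In row $\chi=(\alpha,\mathcal I)$, keep the entries at the first $\lfloor r|\mathcal I|\rfloor$ indices of $\mathcal I$, and set the others to zero. Since $w_\alpha|\mathcal I|/2\le t$,
$$W_3\le t\int_0^1Y_r^HY_r\,dr .$$
The diagonal of $Y_rY_r^H$ is at most $t$. By (3), its off-diagonal part has mean squared Hilbert–Schmidt norm at most $2\Lambda$. The positive part $Z_r$ of $Y_r^HY_r-tI$ therefore satisfies $\mathbb E\|Z_r\|_{\rm HS}^2\le2\Lambda$. As $W_3\le t^2I+t\int_0^1Z_r\,dr$, the matrix $W_3$ has size $t^2$.

**The term $W_2$.** Put
$$U=\sum_l\|\tilde F_lz_l\|^2,\qquad U'=\sum_l\|\tilde F_l\Omega_l^{1/2}\|_{\rm HS}^2 .$$
Since $\sum z_lz_l^H\le2tI$, we have $\|W_2\|_{\rm HS}^2\le4tU$. So it suffices to prove $\mathbb EU\le Ct\Lambda$.

Let $H_l=z_lz_l^H-\Pi\Omega_l\Pi=\tilde F_{l-1}-\tilde F_l$. Telescoping gives
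$$\operatorname{tr}\tilde F_0^3=3(U-U')+3\sum_l\operatorname{tr}\tilde F_lH_l^2+\sum_l\operatorname{tr}H_l^3 .$$
Here $\|\tilde F_0\|\le2t$, $\|H_l\|_{\rm HS}\le2$, and
$$|\operatorname{tr}\tilde F_lH_l^2|\le2\|\tilde F_lz_l\|+2\|\tilde F_l\Omega_l^{1/2}\|_{\rm HS}.$$
The Cauchy–Schwarz inequality now yields
$$U\le C\big(t\|F_0\|_{\rm HS}^2+U'+\Lambda\big).$$

To bound $U'$, write $\tilde F_l=\Pi F_l-\Pi F_l\Pi'$. Since $-tI\le F_l\le\Gamma$, we can factor $F_l=(\Gamma+tI)^{1/2}R_l(\Gamma+tI)^{1/2}$ with $\|R_l\|\le1$. Hence
$$\sum_l\|\Pi F_l\Pi'\Omega_l^{1/2}\|_{\rm HS}^2\le3t\sum_l\operatorname{tr}\big[\Omega_l\Pi'(\Gamma+tI)\big]\le\tfrac92t^2\operatorname{tr}\Pi'\Gamma .$$
Together with (19) and (22), this gives $\mathbb EU'\le Ct\Lambda$, and therefore $\mathbb EU\le Ct\Lambda$. This proves (20).
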